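# Partitioned Preference without Numerical Integration: The Cost of Exact Evaluation for the Plackett-Luce Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the Plackett-Luce (PL) likelihood of a partial ranking can be evaluated *exactly*. For a partition of $S$ tied items, Ma et al. (2021) replace a sum of $S!$ terms by numerical integration, and the best exact method we know of sums $2^S$ terms. We give an exact method with $O(S^22^{S/2})$ arithmetic operations, and show that any better exponent would carry over to counting Subset Sum solutions with real arithmetic circuits.

Our main result covers every ranking in which an arbitrary partial order of top items is preferred to a nonempty last partition. Let $\kappa$ be the number of nonempty sets of top items that can remain at some stage of a consistent full ranking. Dynamic programming takes $O(\kappa\log(2\kappa))$ operations. Under a nonuniform exponential-time hypothesis for real arithmetic circuits with sign tests, we prove that *each individual* ranking of this kind needs $\kappa^{\Omega(1)}$ operations, both for its likelihood and for its gradient. Under the Boolean version of the hypothesis, the same bound holds for evaluation modulo a given prime, where undefined values must be reported. Unconditionally, writing the likelihood as a fraction can take $\Omega(\kappa)$ bits.

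## 1 Introduction

Listwise learning-to-rank fits a model by maximizing the probability of the observed rankings. Under the PL model (Luce, 1959; Plackett, 1975), this probability is a short product when the order of the top items is known. Real feedback usually contains ties and missing comparisons, and the probability then becomes a sum over all consistent full rankings.

Ma et al. (2021) treat *partitioned preference*, in which $N$ items fall into ordered partitions and those above the last have size at most $S$. They put the cost of the exact sum at $O(N+S!)$. They then approximate it by one-dimensional integrals, at cost $O(N+S^3/\epsilon)$ for additive error $\epsilon$ when the scores are suitably bounded. This leaves two questions. Is the approximation necessary, or could a better exact algorithm remove $\epsilon$? And if the top items carry a general partial order, as in the rank-breaking application they discuss, which orders allow exact evaluation?

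Existing hardness results answer neither question. They count the full rankings consistent with a partial order, and for partitioned preference that count is a product of factorials. They also concern worst-case members of a class, so they say nothing about a particular order.

In this paper, we bound the cost of exact evaluation for each order separately. The key observation is that an exact algorithm computes a rational function, and so also gives the function's values at negative weights. There the likelihood has a pole for each set of items that can remain unranked, and detecting a pole is a Subset Sum problem restricted to those sets. We show that an order with $\kappa$ such sets can host an unrestricted Subset Sum instance of size $\Omega(\log\kappa)$, whatever its shape.

Our results are as follows.

- A tie of size $S$ can be evaluated exactly, with its gradient, in $O(S^22^{S/2})$ arithmetic operations (Theorem 1).
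- A smaller exponent would transfer to counting Subset Sum solutions. A polynomial bound would put the permanent in the closure of VP, contrary to a standard conjecture (Theorem 2).
- For every order above a last partition, the exact value can have $\Omega(\kappa)$ bits (Theorem 3).
- For every such order, exact evaluation costs $\kappa^{\Theta(1)}$, assuming that Subset Sum needs exponential-size circuits in the corresponding model (Theorems 4 and 5).

The lower bounds concern exact evaluation only. They do not restrict approximation, and we do not claim that the exponent $1/2$ is optimal.

## 2 Related Work

### 2.1 Evaluating the PL Likelihood

The likelihood of a tied set appears in survival analysis (Kalbfleisch and Prentice, 1973), where DeLong et al. (1994) wrote it as an integral. Kool et al. (2020) give both the integral and an exact inclusion-exclusion formula with $2^S$ terms. That formula is the closest earlier result to Theorem 1. Khetan and Oh (2018) use the factorial sum and discard large partitions. Ma et al. (2022) apply numerical integration to partitioned preferences extracted from general partial orders, and Jolly and Xavier (2026) use quadrature for a related sampling objective. We know of no earlier lower bound for exact evaluation of a tie.

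### 2.2 Counting and Algebraic Complexity

Counting linear extensions is #P-complete (Brightwell and Winkler, 1991). It remains so at height two and dimension two (Dittmer and Pak, 2018), and for semiorders (arXiv:2612.36748). Dynamic programming over order ideals is classical; see De Loof et al. (2006). Boussicault et al. (2012) study our rational function, up to normalization, and determine its denominator. What we need beyond this is that a pole survives at the non-generic integer weights produced by a reduction.

**Ideas we borrow.** Theorem 1 combines the splitting of Horowitz and Sahni (1974) with fast Cauchy matrix multiplication (Gerasoulis, 1988). Lipton (1994) and Shub and Smale (1995) connected large numbers of integer roots to hardness. Marx (2010) proved lower bounds for arbitrary classes of constraint graphs, with a logarithmic loss in the exponent. Theorem 5 has a similar aim and loses only a constant factor there. Its proof uses a standard reduction to a uniform subset (compare Alon et al., 2007) and random binning in the manner of Slepian and Wolf (1973).

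## 3 Approach

### 3.1 Problem Formulation: Exact Evaluation above a Last Partition

Write $[n]=\{1,\dots,n\}$ and $a(U)=\sum_{i\in U}a_i$.

**Definition 1 (PL model).** Item $i$ has a score $w_i$ and a weight $a_i=e^{w_i}$. A full ranking is built from the top. At each step, one remaining item is chosen with probability proportional to its weight.

**Definition 2 (Ranking above a last partition).** Let $Q$ be a strict partial order $\succ$ on the *top items* $[n]$. The observation is that the ranking respects $Q$ and puts all top items before a nonempty *last partition*, whose total weight is $b$. A *tail* is a nonempty set $U\subseteq[n]$ such that $i\in U$ and $i\succ j$ imply $j\in U$. We write $\kappa$ for the number of tails and $d$ for the *width* of $Q$, the size of its largest antichain.

The tails are the nonempty sets of top items that can remain during the process. We have $\max(n,2^d-1)\le\kappa<2^n$. The probabilities of the orders within the last partition sum to one, so the likelihood is

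$$
L_Q(a,b)=\sum_{\pi}\prod_{l=1}^n\frac{a_{\pi_l}}{b+a(U_l)},\qquad U_l=\{\pi_l,\dots,\pi_n\}, \tag{1}
$$

where $\pi$ ranges over the linear extensions of $Q$. A partitioned preference $S_1\succ\dots\succ S_M$ with $|S_m|=n_m$ has $\kappa=\sum_{m<M}(2^{n_m}-1)$.

**Measures of cost.** An *arithmetic circuit* has gates $+,-,\times,\div$ and arbitrary real constants, and computes a rational function of the weights. The size of a circuit counts all its nodes, including inputs. For a fixed $Q$ we use three measures.

- $\mathsf A(Q)$ is the least size of an arithmetic circuit for $L_Q$.
- $\mathsf G(Q)$ is the least size of an arithmetic circuit for $\partial_b\log L_Q$. Any circuit for the gradient of the log-likelihood gives this derivative with one more division.
- $\mathsf M(Q)$ is the least size of a Boolean circuit for modular evaluation. Its inputs are positive integer weights and a prime $p$, each of at most $c_0n^2$ bits, where $c_0$ is a sufficiently large absolute constant. It outputs $L_Q\bmod p$, or reports that $p$ divides the reduced denominator.

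Allowing comparisons does not reduce $\mathsf A$ or $\mathsf G$. Suppose an algorithm with arithmetic and comparisons is exact on all positive weights and takes at most $s$ steps. Its finitely many execution paths cover the positive orthant by semialgebraic sets, so one of these sets has an interior point. That path is a circuit of size $O(s+n)$ for the same rational function.

Throughout, $\mathrm{poly}$ and $O(\cdot)$ hide nothing that depends on $Q$.

**Lemma 1.** *For every $Q$,*
$$\mathsf G(Q)=O(\mathsf A(Q)),\qquad \mathsf A(Q)=O(d\kappa),\qquad \mathsf M(Q)\le\kappa\,\mathrm{poly}(n).$$
*For $\ell$-bit integer weights, the reduced fraction $L_Q$ can be computed in $\kappa^2\,\mathrm{poly}(n,\ell)$ bit operations.*

All proofs are in the Appendix.

### 3.2 Exact Evaluation for Partitioned Preference

Let $T_S$ be the order on $S$ items with no relations, that is, a single tie. Ma et al. (2021, Lemma 1 and Proposition 1) show that the likelihood of a partitioned preference is a product of $M-1$ tie likelihoods. In each factor, $b$ is the weight of all later partitions, and

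$$
L_{T_S}(a,b)=\int_0^1\prod_{i=1}^S\bigl(1-u^{a_i/b}\bigr)\,du=b\,F(a,b),\qquad 
F(a,b)=\sum_{T\subseteq[S]}\frac{(-1)^{|T|}}{b+a(T)}. \tag{2}
$$

Splitting the items into two halves turns $F$ into a bilinear form with a Cauchy matrix.

**Theorem 1.** *Consider a partitioned preference on $N$ items.*

*(a) Given positive weights, the likelihood and the gradient of its logarithm can be evaluated exactly in*
$$O\Bigl(N+\sum_{m<M}n_m^2\,2^{n_m/2}\Bigr)$$
*arithmetic operations.*

*(b) Given $\ell$-bit positive integer weights, the reduced fraction can be computed in $\kappa\,\mathrm{poly}(N,\ell)$ bit operations.*

Part (a) is an operation count, and we make no claim of floating-point stability. The next result limits how far it can be improved.

**Theorem 2.** *(a) For all $S$ and $B$, there is an arithmetic circuit of size $O(S\,\mathsf A(T_S))$ with the following property. Given integers $z_0,\dots,z_S\in[0,B]$, its output is within $1/3$ of the number of sets $T\subseteq[S]$ with $z(T)=z_0$.*

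*(b) The $m\times m$ permanent is a coefficientwise limit of polynomials computed by division-free circuits of size $\mathsf A(T_{m^2})\,\mathrm{poly}(m)$.*

Part (a) uses one item per number, so it preserves the exponent. Part (b) shows that $\mathsf A(T_S)$ is not polynomially bounded unless $\mathrm{VNP}\subseteq\overline{\mathrm{VP}}$. That inclusion is conjectured to fail (Mulmuley and Sohoni, 2001; Bürgisser, 2004).

### 3.3 A Lower Bound for Every Order

**Poles of the likelihood.** Each tail contributes a denominator to (1). The following condition prevents these contributions from cancelling.

**Lemma 2.** *Let $a_1,\dots,a_n,t$ be positive integers with $a([n])\le B$ and $t\le B$. Suppose all tails of weight $t$ have the same size. Then there is an integer $\nu(a,t)$ with $|\nu|\le n!\,B^{2^n}$ such that:*

*(a) $\nu\ne0$ if and only if some tail has weight $t$.*

*(b) The function $b\mapsto L_Q(a,b)$ has a simple pole at $-t$ if $\nu\ne0$, and is regular there otherwise.*

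*(c) A prime $p>B$ divides the reduced denominator of $L_Q(a,p-t)$ if and only if $p\nmid\nu$.*

This already gives an unconditional bound.

**Theorem 3.** *For every $Q$, there are positive integer weights of $O(n)$ bits for which the reduced denominator of $L_Q$ has $\Omega(\kappa)$ bits.*

Theorem 1(b) is therefore optimal up to polynomial factors. Output length does not bound $\mathsf A$, $\mathsf G$ or $\mathsf M$, however. Indeed, Theorem 1(a) evaluates a tie with about $\sqrt\kappa$ operations. For these measures we need a reduction.

**From poles to Subset Sum.** A *real decision circuit* is an arithmetic circuit that also has sign gates and receives its input as bits. Consider Subset Sum with $k$ numbers and a target, all integers in $[0,2^k)$. Let $\mathrm{SS}_{\mathbb R}(k)$ and $\mathrm{SS}_{\mathrm B}(k)$ be the least sizes of a real decision circuit and of a Boolean circuit that decide it. Set both to $1$ for $k=0$. From now on,

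$$(\mathsf C,\mathrm{SS})\quad\text{denotes either}\quad(\mathsf G,\mathrm{SS}_{\mathbb R})\quad\text{or}\quad(\mathsf M,\mathrm{SS}_{\mathrm B}).$$

**Lemma 3.** *Fix $Q$. Given integers $c_1,\dots,c_n,t_0$ of absolute value at most $n2^n$, one can decide whether some tail has $c(U)=t_0$ with a circuit of size $\mathsf C(Q)\,\mathrm{poly}(n)$ in the corresponding model.*

An antichain of size $d$ now encodes Subset Sum on $d$ numbers. This is not enough, because $\log\kappa$ can be as large as about $d\log(n/d)$.

To recover the missing factor, we cover $Q$ by $d$ chains and describe a tail by its position on each chain. The weights can realize any sum of functions of the individual positions. The difficulty is that the positions are constrained by one another. The next lemma extracts almost independent labels from them, whatever the constraints are.

**Lemma 4.** *Let $X_1,\dots,X_d$ be finite sets, and let $\mathcal F\subseteq X_1\times\dots\times X_d$ have size $\kappa\ge1$. There are integers $k_i\ge0$ whose sum $k$ satisfies*

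$$
k\le\log_2\kappa\le k+d+2d\log_2(2+k/d), \tag{3}
$$

*and a list of $2^d(k+1)$ labelings $\phi=(\phi_1,\dots,\phi_d)$, with $\phi_i:X_i\to\{0,1\}^{k_i}$, that has the following property. Every $y\in\{0,1\}^k$ equals $(\phi_1(x_1),\dots,\phi_d(x_d))$ for some $x\in\mathcal F$ and some $\phi$ in the list.*

**Theorem 4.** *For every $Q$, there is an integer $k\ge0$ satisfying (3) such that*

$$
\mathrm{SS}(d)\le\mathsf C(Q)\,\mathrm{poly}(n),\qquad \mathrm{SS}(k)\le2^d\,\mathsf C(Q)\,\mathrm{poly}(n).
$$

Theorem 4 is unconditional. The first inequality is effective for wide orders and the second for narrow ones.

**Hypothesis (for a given circuit model).** There is $\delta\in(0,1]$ such that $\mathrm{SS}(k)\ge2^{\delta k}$ for all sufficiently large $k$.

This follows from the nonuniform exponential-time hypothesis for 3-SAT in the same model, assumed for all large input sizes. The implication uses sparsification (Impagliazzo et al., 2001) and the textbook reduction to Subset Sum. The real version is the stronger assumption, since unit-cost arithmetic is not known to be efficiently simulable by Boolean circuits (Allender et al., 2009; Bürgisser and Jindal, 2024).

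**Theorem 5.** *Under the Hypothesis for the corresponding model, every $Q$ satisfies*

$$
\mathsf C(Q)\ge\kappa^{\delta^2/9}/\mathrm{poly}(n).
$$

*Consequently $\mathsf C(Q)=\Omega(\kappa^c)$ for a constant $c>0$ that does not depend on $Q$. Along any sequence of orders with $d=o(\log\kappa)$, the bound improves to $\kappa^{\delta-o(1)}/\mathrm{poly}(n)$.*

By Lemma 1, the bounds for $\mathsf G$ also hold for $\mathsf A$. Since $n\le\kappa$, each of the three measures is then $\kappa^{\Theta(1)}$ under its Hypothesis. The modular lower bound does use the requirement that undefined values be reported.

### 3.4 Consequences for Generalized Rank-Breaking

Generalized rank-breaking (Khetan and Oh, 2018) keeps only part of an observed order, to make its likelihood affordable. Theorem 5 identifies which parts are affordable without approximation.

Under the real Hypothesis, a family of orders above a last partition has polynomial-size exact circuits if and only if its number of tails is polynomially bounded. No other structure in the order helps beyond changing the degree of the polynomial. For partitioned preference the condition is $S=O(\log n)$. Larger partitions must be discarded or approximated, as in the numerical approach of Ma et al. (2021).

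## 4 Examples

Table 1 lists $\kappa$ for several kinds of feedback.

**Table 1:** Width and number of tails. In each row, the top items precede a last partition.

| Order on the top items | Width | $\kappa$ |
|---|---|---|
| Top-$K$ ranking | $1$ | $K$ |
| Partitions of sizes $n_1,\dots,n_{M-1}$ | $S$ | $\sum_{m<M}(2^{n_m}-1)$ |
| $d$ unrelated lists of $r$ ranked items | $d$ | $(r+1)^d-1$ |
| $i\succ j$ if and only if $j\ge i+d$ | $d$ | $(n-d+2)2^{d-1}-1$ |
| Pareto order on an $r\times r$ grid | $r$ | $\binom{2r}{r}-1$ |

**Width does not determine the cost.** Take $d=\lfloor\log_2n\rfloor$ in the third and fourth rows. The fourth needs only $O(n^2\log n)$ operations. Under the real Hypothesis, the third needs $n^{\Omega(\log n)}$. The antichain reduction alone would give only a polynomial bound here, so Lemma 4 is needed.

**Counting does not determine the cost.** In the second, third and fifth rows, the number of linear extensions has a product formula. Under the same Hypothesis, the weighted likelihood still needs $2^{\Omega(S)}$, $(r+1)^{\Omega(d)}$ and $2^{\Omega(r)}$ operations, respectively.

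## 5 Conclusion

We have shown that, under exponential-time hypotheses, the number of tails determines the cost of exact PL evaluation up to a constant in the exponent, for every order above a last partition. For a tie, we have halved the exponent of the best exact method known to us and linked further progress to counting Subset Sum solutions. The best exponent for a general order remains open. So does the case without a last partition, where the sign argument of Lemma 2 no longer applies.

## A Appendix

A circuit may divide by zero at a point where the function it computes is regular. We handle this with the following fact.

**Shifting.** *Let a circuit compute a rational function $f$, and let $Z$ be a finite set of points where $f$ is regular. There are arbitrarily small vectors $\xi$ such that the circuit runs without dividing by zero at every $z+\xi$, $z\in Z$. Its outputs there tend to $f(z)$ as $\xi\to0$.*

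Indeed, each divisor is a nonzero rational function. All divisions therefore succeed outside the zero set of one nonzero polynomial. Finitely many translates of that set are nowhere dense, and $f$ is continuous on a neighborhood of $Z$.

### A.1 Proof of Lemma 1

Let $L(U)$ be the likelihood (1) for the order induced on a tail $U$, and let $L(\emptyset)=1$. Conditioning on the first item gives

$$
L(U)=\frac{1}{b+a(U)}\sum_{v}a_v\,L(U\setminus\{v\}). \tag{4}
$$

Here $v$ ranges over the items of $U$ with no preferred item in $U$. These form an antichain, so there are at most $d$ of them. Each $a(U)$ takes one addition from a smaller tail. Hence $\mathsf A(Q)=O(d\kappa)$.

By Baur and Strassen (1983), all first partial derivatives of a rational function can be computed at a constant multiple of its cost. Hence $\mathsf G(Q)=O(\mathsf A(Q))$.

Now let the weights be $\ell$-bit integers, and put $e=\ell+\lceil\log_2(n+1)\rceil$. Each $b+a(U)$ is at most $2^e$, so its $p$-adic valuation is at most $e$. The numbers $\Lambda(U)=p^{e|U|}L(U)$ satisfy (4) with the $p$-integral multiplier $p^e/(b+a(U))$. Run this recursion modulo $p^{en+1}$. Then $L_Q$ is $p$-integral exactly when $p^{en}$ divides $\Lambda([n])$, and in that case the quotient gives $L_Q\bmod p$. All numbers have polynomial length, which proves the bound on $\mathsf M$.

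Finally, every $L(U)$ lies in $[0,1]$, and its denominator divides the product of $b+a(V)$ over all tails $V$. This product has $O(\kappa e)$ bits. Running (4) with quasi-linear integer arithmetic gives the last claim. ∎

### A.2 Proof of Theorem 1

**Proof of part (a).** Consider one factor (2), and split $[S]$ into halves $I,J$ of size at most $\lceil S/2\rceil$. Define

$$
D(X)=\prod_{T\subseteq J}\bigl(X+a(T)\bigr),\qquad E(X)=D(X)\sum_{T\subseteq J}\frac{(-1)^{|T|}}{X+a(T)}.
$$

Both are polynomials of degree at most $K=2^{\lceil S/2\rceil}$, and

$$
F(a,b)=\sum_{T\subseteq I}(-1)^{|T|}\,\frac{E(b+a(T))}{D(b+a(T))}.
$$

Adding the fractions along a balanced binary tree, with FFT multiplication, gives the coefficients of $D$ and $E$ in $O(K\log^2K)$ operations. Evaluating a polynomial of degree at most $K$ at $K$ points has the same cost (von zur Gathen and Gerhard, 2013, Chapter 10). These procedures take remainders only modulo monic polynomials. The only input-dependent divisors are thus the numbers $D(b+a(T))$, which are positive.

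One factor therefore costs $O(S^22^{S/2})$. The weights of the later partitions take $O(N)$ additions in total. Reverse-mode differentiation gives all derivatives of the likelihood $L$ at a constant multiple of the cost, with the same divisors. Finally, $\partial_{w_i}\log L=a_i\,\partial_{a_i}L/L$.

**Proof of part (b).** The factors (2) contain $O(\kappa)$ fractions in total, each with $O(\ell+\log N)$ bits. Add the fractions of each factor along a balanced tree, multiply the factors in the same way, and reduce the result. There are $O(\log(2\kappa))$ levels, each with $O(\kappa(\ell+\log N))$ bits in total. Quasi-linear multiplication and gcd give the bound. ∎

### A.3 Proof of Theorem 2

**Proof of part (a).** Put $K=SB+1$, $a_i=K+z_i$ and $t_j=jK+z_0$ for $0\le j\le S$. Since $|z(T)-z_0|<K$, we have $a(T)=t_j$ exactly when $|T|=j$ and $z(T)=z_0$. By (2),

$$
\lim_{\eta\to0}\ \eta\sum_{j=0}^S(-1)^jF(a,-t_j+\eta)=\#\{T:z(T)=z_0\}.
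$$

There are finitely many inputs, so one $\eta\in(0,1)$ makes the error less than $1/6$ for all of them. The function $F$ is regular at all the points used. Shifting lets us evaluate it there with a further total error below $1/6$. The resulting circuit consists of $S+1$ copies of a circuit for $F=L_{T_S}/b$ and $O(S^2)$ other gates. Since $\mathsf A(T_S)\ge S$, the size bound follows.

**Proof of part (b).** Index the items by $(i,j)\in[m]^2$, and set

$$
\alpha_{ij}=(m+1)^i+(m+1)^{m+j},\qquad t=\sum_{r=1}^{2m}(m+1)^r.
$$

No carries occur in base $m+1$. Hence $\alpha(T)=t$ exactly when $T$ is the graph of a permutation $\sigma$. Write $x(\sigma)=\sum_ix_{i\sigma(i)}$. By (2),

$$
(-1)^m\eta F(\alpha+\eta x,-t+\eta)=\sum_\sigma\frac1{1+x(\sigma)}+\sum_{T:\,\alpha(T)\ne t}\frac{(-1)^{m+|T|}\,\eta}{\alpha(T)-t+\eta(1+x(T))}.
$$

As $\eta\to0$, every Taylor coefficient of the second sum at $x=0$ tends to zero. The homogeneous part of degree $r$ of the left side therefore tends to $(-1)^r\sum_\sigma x(\sigma)^r$.

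For fixed $\eta\in(0,1)$, shift the base point $(\alpha,-t+\eta)$ so that the circuit for $F$ does not divide by zero there. This changes the Taylor coefficients of degree at most $m$ by an arbitrarily small amount. Every gate is now a power series in $x$, and every divisor has a nonzero constant term. The homogeneous parts of degree at most $m$ can then be computed without division, at $O(m^2)$ times the size (Strassen, 1973).

A linear combination of these parts approximates the truncation of $\sum_\sigma e^{x(\sigma)}$ at degree $m$. Substitute for each $x_{ij}$ the truncation of $\log(1+y_{ij})$ at degree $m$. In the limit, the result agrees up to degree $m$ with

$$\sum_\sigma\prod_i(1+y_{i\sigma(i)}).$$

Its homogeneous part of degree $m$ is the permanent of $y$, and extracting that part costs another factor $O(m^2)$. All these steps are continuous in the coefficients. ∎

### A.4 Proof of Lemma 2

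The weights are positive, so $a(U_1)>\dots>a(U_n)$ along every linear extension. Each term of (1) thus has at most one denominator that vanishes at $b=-t$. The residue there is $\rho\prod_ia_i$, where

$$
\rho=\sum_{\pi:\ a(U_l)=t\text{ for some }l}\ \ \prod_{l:\ a(U_l)\ne t}\frac1{a(U_l)-t}.
$$

Every tail occurs in some linear extension: list its complement first and the tail afterwards. So the sum is nonempty exactly when some tail has weight $t$.

Suppose such tails exist, and let $j$ be their common size. In each product, exactly $j-1$ factors are negative, namely those from the smaller tails. All terms have the same sign, so $\rho\ne0$. Define

$$
\nu=\rho\prod_{U:\ a(U)\ne t}\bigl(a(U)-t\bigr),
$$

with the product taken over tails. This is an integer of absolute value at most $n!\,B^{2^n}$, which proves (a) and (b).

For (c), put $b=p-t$. The denominator $b+a(U)$ equals $p$ if $a(U)=t$. Otherwise it is congruent to $a(U)-t$, which is nonzero modulo $p$ because $|a(U)-t|<p$. Hence $pL_Q$ is $p$-integral and

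$$pL_Q\equiv\rho\prod_ia_i\pmod p.$$

The numbers $a_i$ and the nonzero differences $a(U)-t$ are units modulo $p$. The right side is therefore nonzero exactly when $p\nmid\nu$. ∎

### A.5 Proof of Theorem 3

Take $a_i=2^{i-1}$ and $B=2^n$. Different tails have different weights, so Lemma 2 applies with $t=a(U)$ for every tail $U$. The $\kappa$ nonzero integers $\nu(a,a(U))$ have $2^{O(n)}$ prime factors in total. Call a prime *good* if it divides none of them.

Let $X=2^{c_1n}$ for a sufficiently large absolute integer $c_1$. By Chebyshev's estimates, $(2X,4X]$ contains $\Omega(X/\log X)$ good primes. Map each pair $(p,U)$, with $p$ one of these primes, to the integer $b=p-a(U)\in(X,4X]$. Some $b$ is the image of $\Omega(\kappa/\log X)$ pairs.

These pairs have distinct primes, because their tails have distinct weights. By Lemma 2(c), each of these primes divides the reduced denominator of $L_Q(a,b)$. Each exceeds $X$, so the denominator has $\Omega(\kappa)$ bits. ∎

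### A.6 Proof of Lemma 3

Put $K=4n^22^n$ and $B=2nK$. Define $a_i=K+c_i$ and $t_j=jK+t_0$ for $1\le j\le n$. These are positive integers with $a([n])\le B$ and $t_j\le B$. Since $|c(U)-t_0|<K$,

$$
a(U)=t_j\iff |U|=j\ \text{ and }\ c(U)=t_0.
$$

Lemma 2 therefore applies to each $(a,t_j)$, and it suffices to test whether $\nu(a,t_j)\ne0$ for some $j$. At most $B^{n+1}=2^{O(n^2)}$ pairs $(a,t)$ can arise.

**The real model.** The function $b\mapsto L_Q(a,b)$ is rational and not identically zero. Hence

$$
\lim_{\eta\to0}\ \eta\,\partial_b\log L_Q(a,-t+\eta)
$$

is its order of vanishing at $-t$. Here $\partial_b\log L_Q$ means the rational function $(\partial_bL_Q)/L_Q$. By Lemma 2(b), the limit is $-1$ if $\nu\ne0$, and is at least $0$ otherwise.

Choose one $\eta\in(0,1)$ such that, for all the pairs, $L_Q(a,-t+\eta)\ne0$ and the expression is within $1/4$ of its limit. The function $\partial_b\log L_Q$ is regular at these points. By shifting, its circuit evaluates the expression with a further error below $1/4$. A comparison with $-1/2$ decides whether $\nu\ne0$.

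**The Boolean model.** Each nonzero $\nu(a,t)$ has $2^{O(n)}$ prime factors, so together they have $2^{O(n^2)}$. Some prime $p>B$ with $O(n^2)$ bits divides none of them. We take $c_0$ large enough to accommodate this prime and build it into the circuit. By Lemma 2(c), modular evaluation at $(a,p-t)$ reports an undefined value exactly when $\nu\ne0$.

In both models we use $n$ copies of the given circuit and $\mathrm{poly}(n)$ other gates. ∎

### A.7 Proof of Lemma 4

We first find a uniformly branching subset of $\mathcal F$, and then label its coordinates at random.

**A uniformly branching subset.** We claim that there are integers $k_i\ge0$ and a nonempty $\mathcal G\subseteq\mathcal F$ with two properties. First, for each $i$, every prefix of length $i-1$ occurring in $\mathcal G$ has at least $2^{k_i}$ extensions to a prefix of length $i$ occurring in $\mathcal G$. Second,

$$
|\mathcal F|\le\prod_{i=1}^d2^{k_i+1}(k_i+1)(k_i+2). \tag{5}
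$$

We use induction on $d$; the case $d=0$ is trivial. Put a prefix of length $d-1$ in class $j\ge0$ if its number of extensions in $\mathcal F$ lies in $[2^j,2^{j+1})$. Since

$$\sum_{j\ge0}\frac1{(j+1)(j+2)}=1,$$

some class $j$ accounts for at least a fraction $1/((j+1)(j+2))$ of $\mathcal F$. Set $k_d=j$. This class contains at least $|\mathcal F|/\bigl(2^{j+1}(j+1)(j+2)\bigr)$ prefixes. Apply the induction hypothesis to the class, and let $\mathcal G$ consist of all extensions of the selected prefixes. This proves the claim.

The branching property gives $2^k\le|\mathcal G|\le\kappa$. Taking logarithms in (5) and using concavity gives

$$
\log_2\kappa\le k+d+2\sum_i\log_2(k_i+2)\le k+d+2d\log_2(2+k/d).
$$

This is (3).

**Random labels.** Choose all values $\phi_i(x)$ independently and uniformly from $\{0,1\}^{k_i}$. Fix $y=(y_1,\dots,y_d)$. We build an element of $\mathcal G$ one coordinate at a time, always taking the first available extension with $\phi_i(x_i)=y_i$.

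The prefix built before step $i$ depends only on $\phi_1,\dots,\phi_{i-1}$. Given that prefix, step $i$ succeeds with probability at least

$$1-(1-2^{-k_i})^{2^{k_i}}\ge1-e^{-1}>\tfrac12.$$

So one labeling covers $y$ with probability at least $2^{-d}$. A list of $2^d(k+1)$ independent labelings misses $y$ with probability at most $e^{-(k+1)}<2^{-k}$. A union bound over $y$ shows that some list misses none. ∎

### A.8 Proof of Theorem 4

**The first inequality.** Let $v_1,\dots,v_d$ be an antichain, and let $z_1,\dots,z_d$ and $z_0$ be a Subset Sum instance. Accept if $z_0=0$. Otherwise set $c_{v_i}=z_i$, set all other $c_v$ to zero, and put $t_0=z_0$.

Every $c(U)$ is a subset sum of the $z_i$. Conversely, a nonempty subset of the antichain, together with all items below it, is a tail that contains no other antichain item. So the instance has a solution exactly when some tail has $c(U)=t_0$. Lemma 3 gives the bound.

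**The second inequality.** By Dilworth's theorem, $Q$ can be partitioned into chains $C_1,\dots,C_d$. A tail $U$ contains exactly the last $x_i(U)$ items of $C_i$, for some $x_i(U)\in X_i=\{0,\dots,|C_i|\}$. The vector $x(U)$ determines $U$. Apply Lemma 4 to the set $\mathcal F$ of these $\kappa$ vectors. The resulting $k$ satisfies (3), and in particular $k\le n$. If $k=0$ there is nothing to prove.

Given a Subset Sum instance with $k$ numbers and target $z_0$, split the numbers into blocks $z^{(1)},\dots,z^{(d)}$ of lengths $k_1,\dots,k_d$. For a labeling $\phi$ in the list, define

$$
g_i(r)=\langle\phi_i(r),z^{(i)}\rangle,\qquad r\in X_i.
$$

If $v$ is the $r$-th item from the end of $C_i$, put $c_v=g_i(r)-g_i(r-1)$. Also put $t_0=z_0-\sum_ig_i(0)$. All these integers have absolute value at most $n2^n$, and they are computed from the instance by a circuit of size $\mathrm{poly}(n)$. The sums along each chain telescope, so

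$$
c(U)=t_0\iff\sum_{i=1}^d\bigl\langle\phi_i(x_i(U)),z^{(i)}\bigr\rangle=z_0.
$$

If a tail satisfies this equation, its labels form a solution of the instance. If the instance has a solution $y$, Lemma 4 supplies a listed labeling and a tail whose labels are $y$. We may therefore apply Lemma 3 to each of the $2^d(k+1)$ labelings and accept if any application accepts. ∎

### A.9 Proof of Theorem 5

The Hypothesis gives $\mathrm{SS}(j)=\Omega(2^{\delta j})$ for all $j\ge0$. By Theorem 4,

$$
\mathsf C(Q)\,\mathrm{poly}(n)\ge\max\bigl\{2^{\delta d},\,2^{\delta k-d}\bigr\}. \tag{6}
$$

Write $\lambda=\log_2\kappa$. Since $\log_2(2+u)\le1+u$ for $u\ge0$, inequality (3) gives $\lambda\le3(k+d)$. There are two cases.

- If $d\le\delta k/2$, then $\lambda\le9k/2$, and so $\delta k-d\ge\delta k/2\ge\delta\lambda/9$.
- If $d>\delta k/2$, then $\lambda\le9d/\delta$, and so $\delta d\ge\delta^2\lambda/9$.

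In both cases, (6) gives $\mathsf C(Q)\ge\kappa^{\delta^2/9}/\mathrm{poly}(n)$. Circuit size includes the inputs, so $\mathsf C(Q)\ge n$. A fixed power of $\mathsf C(Q)$ is therefore $\Omega(\kappa^{\delta^2/9})$, which gives $\mathsf C(Q)=\Omega(\kappa^c)$.

Finally, suppose $d=o(\lambda)$. Since $k\le\lambda$,

$$d+2d\log_2(2+k/d)\le d+2d\log_2(2+\lambda/d)=o(\lambda).$$

By (3), $k=(1-o(1))\lambda$. The second term in (6) is then $\kappa^{\delta-o(1)}$. ∎
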